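# Sharp Limits on Variable Selection by SPOT with Pairwise Independent Predictors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SPOT method of Huang and Zhu selects variables while fitting a monotone transformation of the response, but its consistency theorem takes an accurate transformation as given. We show that fitting the transformation creates an irrepresentable condition of its own. We determine the cost for pairwise independent predictors and bases of fixed dimension.

Suppose that $s$ variables are active and that the second eigenvalue of the optimal transformation problem is at most $\gamma$ times the first. At the population level, SPOT-LASSO can be tuned to select correctly for every such distribution if and only if $\gamma\le 2/(1+\sqrt s)$. We also find the exact worst-case number of unavoidable false selections, for both the lasso and the SICA penalty.

For weak signals with bounded total amplitude and average size comparable to the smallest, we then analyze the SPOT algorithm. With the best SICA tuning, its worst-case signal threshold has order $s^{1/4}\sqrt{\log s/n}$ when the number of predictors is close to $s$. A penalty with a flat tail removes the factor $s^{1/4}$.

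## KEYWORDS

Irrepresentable condition, lower bound, monotone transformation, optimal transformation, variable selection

## 1 INTRODUCTION

The optimal transformations of Breiman and Friedman [1] solve

$$\min\ \mathbb E\Big[\Big\{h(Y)-\sum_{j=1}^p f_j(X_j)\Big\}^2\Big] \tag{1}$$

over centered functions with $\mathbb E h^2(Y)=1$. Huang and Zhu [5] require $h$ to be monotone and add the SICA penalty of Lv and Fan [10] on the norms of the $f_j$. They call the result SPOT. The shape parameter $a$ of the penalty moves it from $L_0$ at $a=0$ to $L_1$ at $a=\infty$.

Huang and Zhu prove selection consistency under a design condition of the irrepresentable type [16], which becomes weaker as $a$ decreases. They also assume an estimate of $h$ whose error is of smaller order than the regularization parameter $\lambda$. Their algorithm, however, fits $h$ together with the $f_j$. We ask how far their guarantee can be extended to this joint fit.

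We study pairwise independent predictors. The additive components are then orthogonal, and a known $h$ would reduce selection to marginal thresholding. A fitted $h$ behaves differently. Shrinking the active components moves $h$ by an amount of order $\lambda$, and the displaced $h$ can be correlated with inactive variables. We obtain three results.

First, we find the exact worst-case number of false selections that this effect forces in the population problem. For the lasso it is the largest integer below $(s-1)\gamma^2/\{4(1-\gamma)\}$. In the extremal example the best transformation is linear, so a sparse additive model [12] for the untransformed response selects correctly.

Second, we show that false selection also occurs in the transformation model used in [5], with Gaussian errors independent of the predictors.

Third, we show that decreasing $a$ does not fully repair the algorithm. For weak signals satisfying Assumption 2 below, we give necessary conditions and sufficient conditions on a general concave penalty. For SICA they meet at the signal strength $s^{1/4}\sqrt{\log s/n}$. The lower bound holds even if $a$ and $\lambda$ are chosen with knowledge of both the data and the truth.

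Several earlier results are closely related. With orthogonal components, SPOT has the form of the penalized principal component problem of Journée et al. [6]. Lei and Vu [8] gave sufficient conditions, involving an eigengap, for support recovery by a convex relaxation of sparse PCA. Laha and Mukherjee [7] studied the limits of support recovery in sparse CCA. Zhang and Huang [15] bounded the size of the lasso model through the condition number of the design. Our constant is that of Wielandt's inequality [4] for the condition number $1/(1-\gamma)$, although our design is orthogonal.

Lv and Fan [10] studied the choice of $a$ in linear models. Fan, Xue and Zou [3] and Loh and Wainwright [9] showed that penalties with flat tails avoid irrepresentable conditions. Our positive result for the algorithm treats it as a thresholded power iteration, in the spirit of Ma [11]. To our knowledge, the exact false selection count and the sharp exponent $1/4$ are new.

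Section 2 gives the notation, and Section 3 describes the procedure. Section 4 states the results, Section 5 constructs the examples, and Section 6 concludes. The theorems are proved in the supplementary materials that follow the references.

## 2 NOTATIONS AND ASSUMPTIONS

We write $|\cdot|$ for Euclidean and $L^2$ norms and $\|\cdot\|$ for operator norms. Except in Theorem 4.2, $Y$ and each $X_j$ are uniform on $[0,1]$. Let $L_1$ and $L_2$ be the orthonormal Legendre polynomials of degrees one and two on $[0,1]$.

The $f_j$ are fitted in a space $\mathcal V$ of dimension $d$, and $h$ in a space $\mathcal H$ of dimension $\ell$. Both are fixed spaces of bounded centered functions containing $L_1$ and $L_2$. Monotonicity is imposed through a closed convex cone $\mathcal C\subset\mathcal H$ of nondecreasing functions that has $L_1$ in its interior. Centered cubic splines with increasing B-spline coefficients are an example.

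Let $h^*,f_j^*$ solve (1). Put $S=\{j:f_j^*\ne0\}$ and $r^2=\sum_j|f_j^*|^2$. Fix $s\ge2$, $\tau>0$ and $0<\gamma<1$.

**Assumption 1.**

(A) The predictors are pairwise independent.

(B) We have $h^*\in\mathcal C$, $f_j^*\in\mathcal V$, $|S|=s$ and $\min_{j\in S}|f_j^*|\ge\tau$.

(C) For every centered $g\perp h^*$, we have $\sum_j|\mathbb E[g(Y)\mid X_j]|^2\le\gamma r^2|g|^2$.

Under (A), problem (1) maximizes $\sum_j|\mathbb E[h(Y)\mid X_j]|^2$, and the maximum is $r^2$. Condition (C) bounds the second eigenvalue of this quadratic form.

Let $K_jh$ be the projection of $\mathbb E[h(Y)\mid X_j]$ onto $\mathcal V$. Let $K$ stack the maps $K_j:\mathcal H\to\mathcal V$, and let $K_S$ stack those with $j\in S$. Then

$$Kh^*=f^*,\qquad K^TKh^*=r^2h^*,\qquad |Kx|^2\le\gamma r^2|x|^2\ \text{ for }x\perp h^*. \tag{2}$$

The next assumption is used only for the algorithm.

**Assumption 2.** We have $r^2\le2s\tau^2$ and $s\tau\le1$.

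Thus the average component is comparable to the weakest one, and the additive function is uniformly bounded. For an i.i.d. sample of size $n$, put

$$\sigma=\sqrt{\log s/n},\qquad \sigma_p=\sqrt{\log p/n}.$$

## 3 SPARSE OPTIMAL TRANSFORMATIONS

### 3.1 Concave Penalties

A *weight function* is a continuous nonincreasing $w:[0,\infty)\to[0,\infty)$ with $\mu:=w(0)>0$. It defines the penalty $Q(t)=\int_0^tw$. SPOT-SICA has

$$w(t)=\mu(1+t/a)^{-2},\qquad \mu=\lambda(1+1/a),$$

and SPOT-LASSO is the case $a=\infty$. We call the unique solution $\theta$ of $w(\theta)=\theta$ the *exit level*. It satisfies $0<\theta\le\mu$.

### 3.2 The Population Problem

By pairwise independence, the population SPOT problem is

$$\min_{h\in\mathcal C,\ |h|=1,\ b_j\in\mathcal V}\ \frac12-\langle Kh,b\rangle+\frac12|b|^2+\sum_jQ(|b_j|). \tag{3}$$

A *solution* is a global minimizer. It *selects* the variables with $b_j\ne0$.

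### 3.3 The SPOT Algorithm

Algorithm 1 of [5] alternates a backfitting sweep, based on the local linear approximation [17], with an update of $h$. We use empirically centered bases and start from the standardized response.

The algorithm does not depend on the choice of bases for $\mathcal V$ and $\mathcal H$. For the analysis, take orthonormal bases, with $h^*$ first in the basis of $\mathcal H$. Center them and apply Gram–Schmidt in the empirical inner product. We identify functions with their coordinates, so that $h^*$ is the first coordinate vector and lies in the constraint cone.

Let $\hat K_j$ be the empirical cross-covariance matrix between the bases for $X_j$ and $Y$. Let $G_{jk}$ be the one between the bases for $X_j$ and $X_k$.

**Algorithm 1** (Huang and Zhu [5]). Let $h^0$ be the standardized response and $b^{-1}=0$. For $t=0,1,\dots$, perform two steps.

(I) For $j=1,\dots,p$, set

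$$z_j^t=\hat K_jh^t-\sum_{k<j}G_{jk}b_k^t-\sum_{k>j}G_{jk}b_k^{t-1},\qquad b_j^t=\Big[1-\frac{w(|b_j^{t-1}|)}{|z_j^t|}\Big]_+z_j^t .$$

(II) Project $v^t=\hat K^Tb^t$ onto the cone and normalize it to obtain $h^{t+1}$. Stop if the projection is zero.

We write $\hat S_t=\{j:b_j^t\neq0\}$.

## 4 THEORETICAL PROPERTIES

For $0<\omega\le1$, define

$$N=\frac{(s-1)\,\omega^2\gamma^2}{4(1-\gamma)}.$$

**THEOREM 4.1.**

*(1) Suppose that Assumption 1 holds and that $a\in(0,\infty]$ satisfies $(1+\tau/a)^{-2}\le\omega$. For all sufficiently small $\lambda>0$, every solution of (3) with the SICA penalty selects all of $S$ and fewer than $N$ other variables.*

*(2) Let $m<N$ be a positive integer. For every sufficiently small $\tau$, there is a distribution satisfying Assumption 1, with $p=s+m$, $h^*=L_1$ and $r=1/200$, that has the following property. For every weight function with $w(\tau)\ge\omega w(0)$, any solution of (3) that selects all of $S$ also selects all $m$ inactive variables.*

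Part (2) covers every $\lambda$. The worst-case number of unavoidable false selections is therefore exactly $\lceil N\rceil-1$. For example, the lasso with $s=100$ and $\gamma=0.9$ can be forced to select 200 inactive variables.

For the lasso, $\omega=1$, and $N\le1$ is equivalent to

$$\gamma\le\frac{2}{1+\sqrt s}.$$

The same threshold holds for every fixed $a$ if no lower bound is placed on $\tau$.

The errors in the extremal example have conditional mean zero but are heteroscedastic. The next result shows that independent Gaussian errors do not prevent false selection.

**THEOREM 4.2.** *For each $k\ge1$ there is a distribution with $s=2k+2$, $p=s+1$ and smallest signal $\tau=(8k)^{-1/2}$ such that:*

- *the predictors are pairwise independent and standard normal;*
- *$Y\sim N(0,8)$ is a linear function of $X_S$ plus an $N(0,1)$ error independent of all predictors;*
- *the optimal transformations are linear.*

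*Let $\mathcal V$ and $\mathcal H$ be finite dimensional spaces of centered square integrable functions. Suppose that $\mathcal V$ contains $x$, that $\mathcal H$ contains $y$ and the centered version of $\sqrt{1+y^2}$, and that $y$ is interior to $\mathcal C$. There is a constant $C$, depending only on $\mathcal H$, with the following property. If $\sqrt k\,(1+\tau/a)^{-2}\ge C$, then for all sufficiently small $\lambda>0$, every solution of (3) with the SICA penalty selects the inactive variable.*

This does not contradict the consistency theorem of [5]. It shows that the preliminary estimate of $h$ in that theorem cannot in general be replaced by the one that SPOT produces.

Both theorems suggest taking $a$ small. The next theorem determines how much the algorithm can gain by doing so.

**THEOREM 4.3.** *There are positive constants $c,c_1,C$, depending only on $\mathcal V,\mathcal H,\mathcal C$ and $\gamma$, such that the following statements hold.*

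*(1) Suppose that Assumptions 1 and 2 hold, that $\tau\ge C\sigma_p$, and that*

$$w(0)=c_1\tau,\qquad \theta\ge C\sigma,\qquad \sqrt s\,w(\tau/2)\le\theta/C. \tag{4}$$

*Then, with probability at least $0.9$, $\hat S_t=S$ for all large $t$.*

*(2) Suppose that $s\ge C$ and $C\sigma\le\tau\le c/s$. There is a distribution satisfying Assumptions 1 and 2, with $p=s+1+\lceil\sqrt s\rceil$, for which the following holds with probability at least $0.9$, simultaneously for all weight functions. If $\hat S_t=S$ for some $t$, then*

$$w(0)\le2\tau,\qquad \theta\ge\sigma/16,\qquad \sqrt s\,w(2\tau)\le C\theta. \tag{5}$$

Up to constants, the exit level must exceed both the noise and the combined shrinkage of the active components. A penalty with a polynomial tail cannot raise its exit level without also raising that shrinkage.

**COROLLARY 4.4.** *Fix $q>0$ and consider $w(t)=\mu(1+t/a)^{-q}$. There are positive constants $c_q$ and $C_q$ such that:*

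*(1) Under Assumptions 1 and 2, if $\tau\ge C_q(s^{1/(2q)}\sigma+\sigma_p)$, then some deterministic choice of $(\mu,a)$ gives the conclusion of Theorem 4.3(1).*

*(2) In the setting of Theorem 4.3(2), if $\tau\le c_qs^{1/(2q)}\sigma$, then with probability at least $0.9$ no choice of $\mu$, $a$ and $t$ gives $\hat S_t=S$.*

SICA has $q=2$. Its critical signal for the value of $p$ in Theorem 4.3(2) is thus $s^{1/4}\sigma$, which corresponds to

$$n\asymp\tau^{-2}\sqrt s\,\log s .$$

This threshold lies in the permitted range of $\tau$ whenever $n\ge s^3$ and $s$ is large. For comparison, the conditions in [5], in their different setting, require $\tau\gg\sqrt s\,\sigma_p$.

The logarithmic penalty [2] has $q=1$ and gives $n\asymp\tau^{-2}s\log s$. The MCP weight [14] $w(t)=(c_1\tau-t/3)_+$ satisfies (4) as soon as $\tau$ is a large multiple of $\sigma$, because the proof takes $c_1<1/6$. It therefore needs only $n\gtrsim\tau^{-2}\log p$. Hence the polynomial loss belongs to the penalty and not to the selection problem.

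## 5 EXAMPLES

### 5.1 Constructions

Put $\psi=L_2$. Let $h^*$ and $g$ be an orthonormal basis of the span of $L_1$ and $L_2$.

**LEMMA 5.1.** *Suppose that $\sum_j|\beta_j|\le10^{-2}$, $\sum_j\delta_j^2\le10^{-4}$, and $\beta_j=0$ for $j>s$. There is a distribution with uniform marginals and mutually independent predictors such that, for every centered $h$,*

$$\mathbb E[h(Y)\mid X_j]=\{\beta_j\langle h,h^*\rangle+\delta_j\langle h,g\rangle\}\,\psi(X_j), \tag{6}$$

*and $\mathbb E[h^*(Y)\mid\mathbf X]=\sum_j\beta_j\psi(X_j)$. There is also such a distribution with pairwise independent predictors in which $Y$ is independent of $(X_j)_{j>s}$ given $(X_j)_{j\le s}$.*

*Proof.* We use the classical complex Riesz product. For an index set $I$, let $\kappa_I^2=5\sum_{j\in I}\delta_j^2$ and

$$R_I(\mathbf x)=\kappa_I\,\mathrm{Im}\prod_{j\in I}\{1+\mathrm i\,\delta_j\psi(x_j)/\kappa_I\},$$

with $R_I=0$ if $\kappa_I=0$. Since $\psi^2\le5$, we have $\sup|R_I|\le\sqrt e\,\kappa_I$. Moreover, $R_I$ equals $\sum_{I}\delta_j\psi(x_j)$ plus multiples of products of three or more distinct factors $\psi(x_j)$.

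Give $Y$ the conditional density

$$1+h^*(y)\sum_j\beta_j\psi(x_j)+g(y)\{R_{\{j\le s\}}(\mathbf x)+R_{\{j>s\}}(\mathbf x)\}.$$

It lies in $[1/2,3/2]$. For independent uniform predictors, the claims follow by integration.

For the second version, keep $X_1,\dots,X_s$ independent. Split the binary digits of $X_1+X_2\bmod1$ into independent uniform variables $U_j$, $j>s$. Put $X_j=(1+\varepsilon_jU_j)/2$, with new independent symmetric signs $\varepsilon_j$.

The vector $(X_j)_{j>s}$ is independent of each single $X_k$ with $k\le s$. Every nonlinear term of $R_{\{j\le s\}}$ contains an independent centered factor with index at least three. Thus (6) still holds. Finally, $\psi$ is symmetric about $1/2$, so the conditional density is a function of $X_1,\dots,X_s$ alone. ∎

Either version can be used in Examples 1 and 3. If $\sum_j\beta_j\delta_j=0$, the two nonzero eigenvalues in problem (1) are $\sum_j\beta_j^2$ and $\sum_j\delta_j^2$.

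**Example 1** (for Theorem 4.1). The supremum of $AB/(1-A)^2$ over $A,B>0$ with $A+B<\gamma$ is $\gamma^2/\{4(1-\gamma)\}$. It is approached at $A=\gamma/(2-\gamma)$ and $B=\gamma-A$. Since $m<N$, we can choose such $A$ and $B$ with

$$(s-1)\,\omega^2AB/(1-A)^2>m. \tag{7}$$

Take $h^*=L_1$, $g=L_2$ and $r=1/200$. Put

$$\beta=\sqrt{r^2-(s-1)\tau^2},\qquad \xi=r\sqrt{A/(s-1)},\qquad \zeta=r\sqrt{B/m}.$$

| Variables | $\beta_j$ | $\delta_j$ |
|---|---|---|
| strong, $j=1$ | $\beta$ | $(s-1)\tau\xi/\beta$ |
| weak, $2\le j\le s$ | $\tau$ | $-\xi$ |
| $m$ inactive | $0$ | $\zeta$ |

Assumption 1 holds for small $\tau$.

**Example 2** (for Theorem 4.2). Split $\{3,\dots,s\}$ into sets $I_1$ and $I_2$ of size $k$. Put

$$A_i=k^{-1/2}\sum_{j\in I_i}X_j,\qquad W=A_1+2A_2,\qquad W'=(2A_1-A_2)/\sqrt5,$$

$$\Lambda_1=\mathrm{sign}(X_1X_2)\,1\{|X_1|<|X_2|\},\qquad \Lambda_2=\mathrm{sign}(X_1X_2)\,1\{|X_1|>|X_2|\}.$$

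Give $\mathbf X$ the density $1+\Lambda_1\mathrm{sign}(W')+\Lambda_2\mathrm{sign}(X_p)$ with respect to $N(0,I_p)$. Let $Y=X_1+X_2+W+\epsilon$, with an independent $\epsilon\sim N(0,1)$.

**Example 3** (for Theorem 4.3). For small constants $\phi,\nu>0$, take

$$h^*=L_1\cos\phi-L_2\sin\phi,\qquad g=L_1\sin\phi+L_2\cos\phi,\qquad \beta=\sqrt s\,\tau .$$

| Variables | $\beta_j$ | $\delta_j$ |
|---|---|---|
| strong, $j=1$ | $\beta$ | $(s-1)\nu\tau^2/\beta$ |
| weak, $2\le j\le s$ | $\tau$ | $-\nu\tau$ |
| one large decoy | $0$ | $\nu\beta$ |
| $\lceil\sqrt s\rceil$ small decoys | $0$ | $10\tau/\phi$ |

Here $r^2=(2s-1)\tau^2$ and $\sum_j\delta_j^2\le3\nu^2\beta^2+200\sqrt s\,\tau^2/\phi^2$. Assumptions 1 and 2 hold if $\phi$, $\nu$ and $s\tau$ are small and $s$ is large.

If $w(0)$ is small enough to admit the weak variables, all decoys enter in the first sweep. When the exit level is low, noise keeps a small decoy in the model. When shrinkage is heavy, the displacement of $h$ keeps the large one.

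### 5.2 Role of the Parameter $a$

For SICA with $\theta\le2\tau$, we have

$$w(2\tau)=\theta\Big(\frac{a+\theta}{a+2\tau}\Big)^2,\qquad \theta^3\le\mu a^2 .$$

For large $s$, (5) therefore shows that success in Example 3 requires

$$\sigma^{3/2}\tau^{-1/2}\ \lesssim\ a\ \lesssim\ \tau s^{-1/4}.$$

Huang and Zhu observed in simulations that selection deteriorates for both small and large $a$. Example 3 is a setting in which both effects can be proved.

## 6 CONCLUSIONS

Once the response transformation is fitted, orthogonality of the design no longer guarantees correct selection. Theorem 4.1 gives the exact cost in terms of the second eigenvalue of (1). Under Assumption 2, the best SICA tuning of the SPOT algorithm loses a factor $s^{1/4}$ in signal strength in the worst case, and a flat-tailed penalty does not.

The finite sample lower bound concerns Algorithm 1, not the global minimizer of the sample criterion. Growing bases and the algorithm's behavior when $s\tau\gg1$ are not treated here.

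## SUPPLEMENTARY MATERIALS

### A Proof of Theorem 4.1

For a solution $(h,b)$, write $h=\alpha h^*+x$ with $x\perp h^*$. Both $h$ and $h^*$ are nondecreasing, so $\alpha\ge0$. Put $u=Kh-b$ and $\kappa=\langle b,Kh\rangle$. Optimality in $b_j$ gives $b_j=D_jK_jh$ with $D_j\in[0,1]$, and

$$|u_j|=w(|b_j|)\ \text{ if }b_j\neq0,\qquad |u_j|\le\mu\ \text{ if }b_j=0. \tag{8}$$

**Part (1).** Take any sequence of solutions with $\mu\to0$. The objective is at least $(1-|Kh|^2+|u|^2)/2$, and its value at $(h^*,f^*)$ tends to $(1-r^2)/2$. By (2), it follows that $h\to h^*$, $b\to f^*$ and $\kappa\to r^2$. In particular, all of $S$ is eventually selected.

The vector $h$ maximizes $\langle b,K\,\cdot\,\rangle$ over the unit vectors of $\mathcal C$. Differentiating along $(h+th^*)/|h+th^*|$ at $t=0+$ gives $\langle b,f^*\rangle\le\kappa\alpha$. With $y=Kx$, we obtain $\kappa\le\kappa\alpha^2+\langle b,y\rangle$. Since $y\perp f^*$,

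$$\kappa|x|^2\le\langle b,y\rangle=|y|^2-\langle u,y\rangle. \tag{9}$$

For $j\notin S$ we have $u_j=(1-D_j)y_j$. Hence $F=\langle u_{S^c},y_{S^c}\rangle$ satisfies $|u_{S^c}|^2\le F\le|y_{S^c}|^2$. Put $\rho=(|y|^2-F)^{1/2}\ge|y_S|$.

Let $\Delta$ be the distance from $u_S$ to the line spanned by $f_S^*$. Since $y_S\perp f_S^*$, we have $|\langle u_S,y_S\rangle|\le\Delta\rho$. With $\gamma'=\gamma r^2/\kappa\to\gamma$, relations (2) and (9) give

$$\rho^2+F\le\gamma'(\rho^2+\Delta\rho).$$

Maximizing over $\rho$ yields

$$|u_{S^c}|^2\le F\le\frac{\gamma'^2\Delta^2}{4(1-\gamma')}. \tag{10}$$

By (8), each falsely selected variable contributes $\mu^2\{1-o(1)\}$ to the left side.

For $j\in S$, let $\tau_j=|f_j^*|$ and $\omega_j=(1+\tau_j/a)^{-2}\le\omega$. Then $u_j/\mu\to\omega_jf_j^*/\tau_j$. If $i$ maximizes $\tau_i$, then

$$\lim\frac{\Delta^2}{\mu^2}\le\sum_{j\in S}\Big(\omega_j-\frac{\omega_i\tau_j}{\tau_i}\Big)^2<(s-1)\omega^2 .$$

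Indeed, the term $j=i$ vanishes, and $0<\omega_i\tau_j/\tau_i\le\omega_j$ for all $j$. Together with (10), this proves part (1).

**Part (2).** Use Example 1, and let $(h,b)$ be a solution that selects all of $S$. All $O(\tau)$ terms below are uniform in $w$.

We first locate $h$. Define

$$\Gamma(z)=\max_{t\ge0}\{zt-t^2/2-Q(t)\}.$$

Then $h$ maximizes $\sum_j\Gamma(|K_jh|)$. Concavity gives $Q(ct)\le c^2Q(t)$ for $c\ge1$, so $\Gamma(z)/z^2$ is nondecreasing. Variable 2 is selected and $|K_2h|<\beta$, so $\Gamma(\beta)>0$.

If every $|K_jh|\le\beta$, comparison with $h^*$ gives

$$\Gamma(\beta)\le\sum_j\Gamma(|K_jh|)\le\Gamma(\beta)|Kh|^2/\beta^2.$$

Thus $|Kh|\ge\beta$, and this is immediate if some $|K_jh|>\beta$. By (2), $(1-\gamma)r^2|x|^2\le(s-1)\tau^2$.

For small $\tau$, the vector $h$ is therefore interior to $\mathcal C$, and $K^Tb=\kappa h$ with $\kappa>0$. It follows that $h=\alpha h^*+\eta g$ with $\eta=O(\tau)$. All $b_j$ and $u_j$ are multiples of $\psi$, and we treat them as real numbers.

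The maximizers in the definition of $\Gamma(z)$ increase with $z$. Hence $b_1\ge|b_j|$ for every weak $j$, and (8) gives $0\le u_1\le|u_j|=O(\tau)$. In particular, $\kappa=r^2+O(\tau)$.

The inactive variables satisfy $\zeta\sum_{j>s}b_j=B'r^2\eta$ for some $B'\in[0,B]$. The $g$ coordinate of $K^Tb=\kappa h$ now reads

$$\kappa'\eta=\xi\sum_{j=2}^su_j-\delta_1u_1,\qquad \kappa'=\kappa-\delta_1^2-(A+B')r^2. \tag{11}$$

Here $0\le\delta_1=O(\tau)$ and $0<\kappa'\le(1-A)r^2+O(\tau)$.

The weak variables share the nonzero score $z=\tau\alpha-\xi\eta$, and their $u_j$ are nonnegative multiples of $z$. If $z<0$, then (11) gives $\eta\le0$, which implies $z>0$. So $z>0$, and (11) gives $\eta\ge0$.

Consequently $0<b_j\le\tau$ and $u_j\ge w(\tau)\ge\omega\mu$ for every weak $j$. By (11) and (7), for small $\tau$,

$$\zeta\eta\ge\{1-O(\tau)\}\,\mu\omega\,\frac{\sqrt{(s-1)AB/m}}{1-A}>\mu .$$

Every inactive variable has score $\zeta\eta$, so by (8) all of them are selected. ∎

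### B Proof of Theorem 4.2

Use Example 2. The functions $\Lambda_1$ and $\Lambda_2$ are odd in each of $x_1$ and $x_2$. Hence any pair of predictors other than $(X_1,X_2)$ has the standard normal law on $\mathbb R^2$. Integrating out $W'$ and $X_p$ shows that $X_1$, $X_2$ and $W$ are independent normal variables. The predictors are therefore pairwise independent.

The pair $(Y,\,X_1+X_2+W)$ is bivariate normal with squared correlation $7/8$. By the Hermite expansion, $|\mathbb E[g(Y)\mid\mathbf X]|^2\le(7/8)^2|g|^2$ for centered $g\perp Y$. Thus $h^*=y/\sqrt8$ is optimal, $X_p$ is inactive, and (2) holds with $r^2=\gamma=7/8$.

Let $\chi$ be the projection of $\mathbb E[\Lambda_1\mid Y]=\mathbb E[\Lambda_2\mid Y]$ onto $\mathcal H$. It does not depend on $k$, and it is orthogonal to $h^*$.

We claim that $\chi\ne0$. Given $X_1+X_2$, the variables $\mathrm{sign}(X_1X_2)$ and $\sqrt{1+Y^2}$ are independent. Both conditional means increase strictly with $|X_1+X_2|$. The covariance of the two variables is therefore positive, which proves the claim.

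For $g\in\mathcal H$ with $g\perp h^*$, the density of $\mathbf X$ gives

$$\mathbb E[g(Y)W']=\mathbb E[g(Y)X_p]=\sqrt{2/\pi}\,\langle\chi,g\rangle .$$

By joint normality, $g(Y)$ is uncorrelated with $X_1$, $X_2$ and $W$.

Suppose that $b_p=0$ along a sequence of solutions with $\mu\to0$. As in Section A, $h\to h^*$, $\kappa\to r^2$, and $u_j/\mu\to\omega_jX_j$ for $j\in S$. Eventually $h$ is interior to $\mathcal C$, so $K^Tb=\kappa h$. Writing $\Pi$ for the projection orthogonal to $h^*$, we get

$$(\kappa I-K_S^TK_S)x=-\Pi K_S^Tu_S .$$

The sum $\sum_S\omega_jX_j$ is a linear combination of $X_1,X_2,W$ and $W'$. The coefficient of $W'$ is

$$M=\sqrt{k/5}\,\{2(1+\tau/a)^{-2}-(1+2\tau/a)^{-2}\}\ge\sqrt{k/5}\,(1+\tau/a)^{-2}.$$

Therefore $x/\mu\to-M\sqrt{2/\pi}\,(r^2I-K_S^TK_S)^{-1}\chi$, with the inverse taken on the orthogonal complement of $h^*$. This inverse is at least the identity. Hence

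$$\liminf|K_ph|/\mu\ge(2/\pi)M|\chi|^2.$$

The right side exceeds one if $C$ is large, which contradicts (8). ∎

### C Sampling Errors

Suppose that Assumptions 1 and 2 hold, so that $r\asymp\sqrt s\,\tau$. Let $J\supseteq S$ be deterministic with $|J|\le C_Js$. In this section, implied constants depend only on $\mathcal V$, $\mathcal H$ and $C_J$, and $\tau/\sigma_p$ exceeds a sufficiently large such constant.

Let $\Psi_j$ and $\Phi$ be the vectors of population basis functions at $X_j$ and $Y$. Let $E_j$ be the sample mean of $\Psi_j\Phi^T-K_j$.

**LEMMA C.1.** *With probability at least $0.95$, the following hold.*

*(a) The norms $\|E_j\|$, $\|\hat K_j-K_j\|$ and $\|G_{jk}\|$, $j\ne k$, are $O(\sigma_p)$, and they are $O(\sigma)$ for indices in $J$. For $j\in J$, $\hat K_j=K_j+E_j+O(\sigma\|K_j\|+\sigma^2)$. Also $h^0=L_1+O(\sigma)$.*

*(b) $\hat K_S^T\hat K_S=K_S^TK_S+(sd/n)I+O(r\sigma)$.*

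*(c) The strictly lower block triangular part of $(G_{jk})_{j,k\in J}$ has norm $O(\sqrt s\,\sigma)$.*

*Proof.* For (a), apply Hoeffding's inequality and a union bound to the first and second moments of the bounded basis functions. The centering terms and the deviations of the Gram–Schmidt matrices from the identity are then $O(\sigma_p)$. They are $O(\sigma)$ for $Y$ and for $j\in J$. This gives (a).

For (b), put $Z=\Psi_S\Phi^T-K_S$, so that $E_S=n^{-1}\sum_iZ_i$. Pairwise independence gives $\mathbb E\Psi_S\Psi_S^T=I$ and $\mathrm{Var}|\Psi_S|^2=O(s)$. In Frobenius norm, we obtain:

- $K_S^TE_S$ has second moment $O(r^2/n)$;
- the degenerate sum $n^{-2}\sum_{i\ne i'}Z_i^TZ_{i'}$ has second moment $O(s/n^2)$;
- $n^{-2}\sum_iZ_i^TZ_i$ has mean $(sd/n)I+O(\sqrt s/n)$ and variance $O(s^2/n^3)$.

We have $n\ge s$ and $\sqrt s/n=O(r\sigma)$. Chebyshev's inequality therefore gives (b) with $K_S+E_S$ in place of $\hat K_S$. By (a), these two matrices have norm $O(r)$ and differ by $O(r\sigma)$. This proves (b).

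For (c), we use the matrix Bernstein inequality [13]. Suppose that the $Z_i$ are i.i.d. centered $D\times D$ matrices, and that $\|Z\|$, $\|\mathbb EZZ^T\|$ and $\|\mathbb EZ^TZ\|$ are all at most $R$. Then

$$P\Big(\Big\|n^{-1}\sum_iZ_i\Big\|\ge t\Big)\le2D\exp\Big\{-\frac{nt^2}{2R(1+t/3)}\Big\}.$$

Apply this to $Z=(\Psi_j\Psi_k^T1\{k<j\})_{j,k\in J}$, which is centered and has norm $O(s)$. We have $ZZ^T=\sum_k|\Psi_k|^2\Psi_{>k}\Psi_{>k}^T$, where $\Psi_{>k}$ retains the blocks after $k$. So $\|\mathbb EZZ^T\|=O(s)$, and likewise for $Z^TZ$. The sample mean thus has norm $O(\sqrt s\,\sigma)$. Centering adds $O(s\sigma^2)$, which is of smaller order. Gram–Schmidt multiplies by bounded block diagonal matrices. ∎

We work on this event from now on. Suppose that all coefficients computed so far vanish outside $J$ and satisfy $|b_j|\le\|K_j\|+\tau$. Since $\sum_j\|K_j\|^2\le\ell r^2$, we have $|b|=O(r)$ and $\sum_j|b_j|=O(s\tau)$. Parts (a) and (c) give

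$$z_j^t=K_jh^t+O(\sigma_p)\ \text{ for all }j,\qquad z_j^t=K_jh^t+O(\sigma)\ \text{ for }j\in J, \tag{12}$$

$$|z_J^t-\hat K_Jh^t|=O(\sigma s\tau). \tag{13}$$

By (12), the bound on $|b_j|$ is preserved at each update. So (12) and (13) hold as long as no variable outside $J$ enters.

Write $u^t=z^t-b^t$. By (b) and (13),

$$\hat K_S^Tb_S^t=\{K_S^TK_S+(sd/n)I\}h^t-\hat K_S^Tu_S^t+O(r\sigma). \tag{14}$$

### D Proof of Theorem 4.3(1)

Every unit vector of $\mathcal C$ has positive inner product with $L_1$. By compactness and Lemma C.1(a), the angle between $h^0$ and $h^*$ is acute, with tangent at most some $\bar T\ge1$ that depends only on $\mathcal C$. Put

$$\bar\alpha=(1+\bar T^2)^{-1/2},\qquad c_1=\bar\alpha(1-\gamma)/1000 .$$

Take $J=S\cup\{j:\|K_j\|\ge\mu/2\}$. Then $|J|=O(s)$. For large $C$, (12) shows that no variable outside $J$ ever enters. Implied constants below may depend on $c_1$ but not on $C$.

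Write $h^t=\alpha_th^*+x_t$ with $x_t\perp h^*$, and put $T_t=|x_t|/\alpha_t$. Let $e_t=|x_t|+|x_{t-1}|$, with the convention $|x_{-1}|=1$. Assume inductively that $\alpha_0,\dots,\alpha_t\ge\bar\alpha$.

*Inactive variables.* If $|z_j^{t-1}|\le\theta$, or if $t=0$, then $w(|b_j^{t-1}|)\ge\theta$. If also $|z_j^t|\le\theta$, then $b_j^t=0$. By (12), a selected $j\notin S$ must therefore have $|K_jx_t|\ge\theta/2$ or $|K_jx_{t-1}|\ge\theta/2$.

The number $m_t$ of such variables is at most $4r^2e_t^2/\theta^2$. Their stacked sampling errors have norm $O(\sigma\sqrt{m_t})$. Hence, for a diagonal matrix $0\preceq D\preceq I$,

$$\hat K_{S^c}^Tb_{S^c}^t=K_{S^c}^TDK_{S^c}x_t+O(r^2e_t\sigma/\theta). \tag{15}$$

*Active variables.* Let $t\ge1$. Since $|h^{t-1}-h^*|^2\le2|x_{t-1}|^2$, at most $32r^2|x_{t-1}|^2/\tau^2$ indices have $|K_j(h^{t-1}-h^*)|>\tau/4$. Each of these has $|u_j^t|\le c_1\tau$. Every other $j\in S$ has $|b_j^{t-1}|\ge\tau/2$. Thus

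$$|u_S^t|\le\sqrt s\,w(\tau/2)+6c_1r|x_{t-1}|. \tag{16}$$

This also holds for $t=0$, because $|u_S^0|\le\sqrt s\,c_1\tau\le c_1r$.

*Contraction.* The matrix $K_S^TK_S+K_{S^c}^TDK_{S^c}$ has eigenvector $h^*$ with eigenvalue $r^2$. Its norm on the orthogonal complement is at most $\gamma r^2$. Also $\|\hat K_S\|\le2r$ and $sd/n=O(r^2/C^2)$.

Combine (14)–(16) with (4), and take $C$ large. With $\varepsilon_t=13c_1(\theta/r+e_t)\le39c_1$, we get

$$\langle v^t,h^*\rangle\ge r^2(\alpha_t-\varepsilon_t),\qquad |v^t-\langle v^t,h^*\rangle h^*|\le r^2(\gamma|x_t|+\varepsilon_t).$$

Projection onto a convex cone containing $h^*$ does not decrease the inner product with $h^*$ and does not increase the norm. So it does not increase the angle to $h^*$, and

$$T_{t+1}\le\frac{\gamma|x_t|+\varepsilon_t}{\alpha_t-\varepsilon_t}\le\frac{1+\gamma}2\,T_t+0.026(1-\gamma)\Big(\frac\theta r+e_t\Big).$$

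This gives $T_{t+1}\le\bar T$, which closes the induction. Since $e_t\le T_t+T_{t-1}$ for $t\ge1$, it also gives $\limsup T_t<\theta/(8r)$.

By (12), eventually $|z_j^t-f_j^*|\le\theta$ for all $j\in J$. After two such sweeps, every inactive coefficient is zero. Every active variable has $|z_j^t|\ge\tau-\theta>\mu$ and is selected. ∎

### E Proof of Theorem 4.3(2)

Use Example 3, and let $J$ contain all variables. Implied constants depend only on $\mathcal V$ and $\mathcal H$. We choose $\phi$ small, then $\nu$ small, and then $1/C$ and $c$ small. In particular:

- $\mathcal C$ contains every vector within angle $4\phi$ of $L_1$;
- $\sigma\le\nu^2\tau$ and $s^{-1/2}\le\nu\phi^2/10$.

*Step 1: a noisy decoy.* For a small decoy $j$, let $V_j=n^{-1}\sum_iL_1(X_{ij})h^*(Y_i)$. Condition on all $Y_i$ and all $|X_{ij}-1/2|$. In either version of Lemma 5.1, the signs of $X_{ij}-1/2$ for the decoys remain independent and symmetric. So the $V_j$ are conditionally independent Rademacher sums.

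The conditional density of $Y$ is at least $1/2$, so $\mathbb E[L_1(X_j)^2h^*(Y)^2]\ge1/2$. By Hoeffding's inequality, all the conditional variances are at least $1/(4n)$, with probability tending to one as $s\to\infty$. Since $n\ge s^2$, the Berry–Esseen theorem then gives $P(V_j\ge\sigma/4)\ge s^{-1/4}$ conditionally, for large $s$.

There are $\lceil\sqrt s\rceil$ small decoys. With probability at least $0.95$, one of them, say $j_0$, has $V_{j_0}\ge\sigma/4$. This event and that of Lemma C.1 do not involve $w$. The rest of the proof is deterministic.

*Step 2: the iterates stay near $h^*$.* By (12), a weak variable always has $|z_j^t|\le2\tau$. If $\mu>2\tau$, it never enters. So assume $\mu\le2\tau$.

We claim that $|h^t-h^*|\le2\phi$ for all $t$. This holds at $t=0$. If it holds at $t$, the contributions to $v^t$ are as follows:

- the strong variable contributes $\beta^2\langle h^t,h^*\rangle h^*+O(\nu\beta^2)$;
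- each weak variable contributes $\tau\langle b_j^t,\psi\rangle h^*+O(\nu\tau^2)$, where $0\le\langle b_j^t,\psi\rangle\le2\tau$;
- the decoys together contribute $O(\nu\beta^2)$.

Hence $v^t=\kappa_th^*+O(\nu\beta^2)$ with $\beta^2/2\le\kappa_t\le3\beta^2$. For small $\nu$, the vector $v^t$ is within angle $\phi$ of $h^*$ and lies in the cone. The claim follows, and

$$h^{t+1}=v^t/|v^t|,\qquad |v^t|\le4\beta^2 .$$

*Step 3: entry and persistence.* We have $\langle h^0,g\rangle\ge\phi/2$, and every decoy has $\delta_j\ge10\tau/\phi$. So every decoy has $|z_j^0|\ge4\tau$ and $|b_j^0|\ge2\tau\ge\theta$.

If $|b_j^{t-1}|\ge\theta$ and $|z_j^t|\ge2\theta$, then $|b_j^t|\ge\theta$. Thus a decoy whose score stays at least $2\theta$ is selected in every sweep.

*Step 4: a low exit level.* The $L_1$ coordinate of $K_{j_0}h$ is zero for every $h$. By Lemma C.1(a), (13) and Step 2, the $L_1$ coordinate of $z_{j_0}^t$ is at least

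$$V_{j_0}-O\{\sigma(\phi+s\tau+\tau/\phi)\}\ge\sigma/8 .$$

If $\theta<\sigma/16$, Step 3 shows that $j_0$ is always selected.

*Step 5: heavy shrinkage.* It remains to treat the case $\theta\ge\sigma/16$ and $\sqrt s\,w(2\tau)>C\theta$. Put $\eta_t=\langle h^t,g\rangle$. Suppose that $\eta_t\ge0$, as is true at $t=0$.

Let $\bar w$ be the smallest weight $w(|b_j^{t-1}|)$ among the weak variables. Then $w(2\tau)\le\bar w\le2\tau$.

A weak variable has $|z_j^t|\ge\tau/2$, so $|u_j^t|\ge\min(\tau/2,\bar w)\ge\bar w/4$. The direction of $u_j^t$ is $\psi+O(\sigma/\tau)$, and $\hat K_jg=-\nu\tau\psi+O(\sigma)$. Therefore

$$-\langle\hat K_jg,u_j^t\rangle\ge\nu\tau\bar w/8 .$$

The strong variable has $|\hat K_1g|\le2\nu\beta$. It also has $|u_1^t|\le\bar w$, because $|b_1^{t-1}|$ is at least the norm of every weak coefficient. Summing over $S$, for large $s$,

$$-\langle\hat K_Sg,u_S^t\rangle\ge s\nu\tau\,w(2\tau)/10 .$$

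The vector $g$ is an eigenvector of $K_S^TK_S$ and $\eta_t\ge0$. So the first term on the right of (14) has a nonnegative $g$ coordinate.

A decoy contributes $D_j\langle\delta_j\psi+O(\sigma),\,\delta_j\eta_t\psi+O(\sigma)\rangle$ to $\langle v^t,g\rangle$, where $D_j\in[0,1]$. This is at least $-O(\sigma\delta_j)$, and the $\delta_j$ of the decoys sum to $O(\beta/\phi)$. Since $\sqrt s\,w(2\tau)>C\sigma/16$, for large $C$ we obtain

$$\langle v^t,g\rangle\ge\frac{\nu\beta\sqrt s\,w(2\tau)}{10}-O\Big(\frac{\beta\sigma}\phi\Big)\ge\frac{\nu\beta\sqrt s\,w(2\tau)}{20}.$$

By Step 2 and induction, $\eta_t\ge\nu\sqrt s\,w(2\tau)/(80\beta)$ for all $t\ge1$. The score of the large decoy is then at least

$$\nu^2\sqrt s\,w(2\tau)/80-O(\sigma)\ge2\theta$$

for large $C$. By Step 3, it is always selected.

Thus $\hat S_t=S$ is impossible unless all three inequalities in (5) hold. ∎

### F Proof of Corollary 4.4

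For these weight functions,

$$w(t)=\theta\Big(\frac{a+\theta}{a+t}\Big)^q,$$

where the ratio is read as one if $a=\infty$.

For part (1), take $\mu=c_1\tau$ and choose $a$ so that $\theta=C\sigma$. If $C_q$ is large, then $\mu/\theta\ge2^q$, and so $a\le\theta$. It follows that $w(\tau/2)\le\theta(4C\sigma/\tau)^q$. This gives (4) when $\tau\ge C_qs^{1/(2q)}\sigma$.

For part (2), the inequalities (5) imply $\theta\le2\tau$, and so $w(2\tau)\ge\theta\{\theta/(2\tau)\}^q$. They then give $\sqrt s\,\{\sigma/(32\tau)\}^q\le C$. This fails when $\tau\le c_qs^{1/(2q)}\sigma$ and $c_q$ is small. ∎
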